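# Solving the Sensor Selection Relaxation over a Network in $\tilde O((n/\varepsilon)^{1/3}+1/\varepsilon)$ Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In sparsity-aware sensor selection, $m$ sensors must activate as few of their number as possible while estimating an $n$-dimensional vector within a prescribed mean squared error (MSE). For the convex relaxation with uncorrelated noise, Jamali-Rad, Simonetto, Ma and Leus proved that a distributed dual subgradient method approaches the optimal cost at rate $O(1/t)$, up to an error floor and with data-dependent constants. We give a different algorithm for the same relaxation. On every static connected network and every strictly feasible instance, it returns weights that satisfy the MSE constraint exactly and cost at most $1+5\varepsilon$ times the optimum. It takes $\tilde O((n/\varepsilon)^{1/3}+1/\varepsilon)$ iterations, each of which sums an $n\times n$ matrix over the network. The bound is polylogarithmic in $m$ and independent of the regressors and the Slater margin. For constant accuracy, the resulting $\tilde O(Dn^{1/3})$ communication rounds are optimal up to logarithms, in the worst case over sufficiently large networks of diameter $D$.

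**Index Terms**

Distributed optimization, sensor selection, A-optimal design, round complexity.

## I. Introduction

We study a network in which each sensor knows only its own regressor and talks only to its neighbors. The sensors seek a smallest subset whose estimate meets an MSE target. Jamali-Rad, Simonetto, Ma and Leus [1] relaxed this task to a convex program, SparSenSe, and solved it with a consensus-based dual subgradient method, DiSparSenSe. Their main result [1, Theorem 2] bounds the cost error after $t$ iterations by
$$\frac{9mnG^2}{2\alpha t}+e,\qquad e\geqslant \frac{\alpha mnQ^2}{2}.\tag{1}$$
Here $\alpha$ is the step-size, $G$ and $Q$ bound the dual variables and subgradients, and the floor $e$ also contains consensus errors. Even with perfect consensus and a tuned step-size, (1) is of order $mnGQ/\sqrt t$. The recovered weights need not be feasible.

The theorem was generalized in [2], still with a floor. Later methods for coupled constraints converge exactly [3], and [4] attains rate $O(1/t)$ for both suboptimality and infeasibility under conic constraints. The constants in such rates depend on the data and on an optimal multiplier, so they are not uniform over ill-conditioned or nearly infeasible instances. In optimal design, multiplicative [5] and Frank–Wolfe [6] methods treat the variant without the caps $w_i\leqslant1$.

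The closest conditioning-free bounds come from regression. Without caps, and with only one linear functional to estimate, the problem is dual to $\ell_\infty$ regression. Following [7], this case was solved with $\tilde O(m^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ linear systems [8]. Lewis weights then gave $\tilde O(n^{1/3}\varepsilon^{-2/3})$ [9] and, by a simpler reweighting method, $\tilde O(n^{1/3}/\varepsilon+\varepsilon^{-2})$ [10]. For the full MSE the dual has $n^2$ unknowns. The block method of [11] then needs $\tilde O(n^{2/3}\varepsilon^{-2/3})$ systems of size $n^2\times n^2$, again without caps. Caps matter because they prevent the repair of a small MSE violation by rescaling the weights.

Our contributions, all for uncorrelated noise and static networks, are the following.

i) We solve any strictly feasible instance of SparSenSe to relative accuracy $O(\varepsilon)$, with exact feasibility, using $\tilde O((n/\varepsilon)^{1/3}+1/\varepsilon)$ network sums of $n\times n$ matrices. This replaces (1) by a relative error $\tilde O(n/t^3+1/t)$ with no floor and no data-dependent constant. Up to logarithms, the count is below the single-functional bound of [9] for $\varepsilon>1/n$.

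ii) We show that constant-factor accuracy requires $\tilde\Omega(Dn^{1/3})$ rounds on some networks of diameter $D$, provided $m$ exceeds a fixed polynomial in $n$, $D$ and the message length.

Several ingredients are borrowed. Reweighting analyzed through a relative entropy appears in work on the Physarum dynamics [12], [13]. Treating large gradients separately is the width reduction of [7], which was combined with leverage bounds in [10]. We add sensor-dependent step-sizes, a log-determinant term that carries an average leverage bound from one phase to the next, and a potential weighted to accommodate the caps. The lower bound adapts pointer chasing [14], the simulation of long paths [15], and the nearly orthogonal directions of [16].

Section II fixes the model. Section III presents the algorithm and the main theorem, Section IV the lower bound, and Section V the costs. Section VI concludes. The longer proofs are in the appendices.

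## II. Problem Definition

Sensor $i\in\{1,\dots,m\}$, with $m\geqslant2$, holds a regressor $\mathbf a_i\in\mathbb R^n$, already divided by the standard deviation of its noise. The noises are uncorrelated and the regressors span $\mathbb R^n$. Put
$$\mathbf M(\mathbf w)=\sum_i w_i\mathbf a_i\mathbf a_i^T,\qquad f(\mathbf w)=\operatorname{tr}\mathbf M(\mathbf w)^{-1},$$
with $f=\infty$ when $\mathbf M$ is singular. The function $f$ is convex and nonincreasing in each weight. SparSenSe [1, eq. (6)] is equivalent to
$$\underset{\mathbf w\in[0,1]^m}{\text{minimize}}\ \|\mathbf w\|_1\quad\text{s.t.}\quad f(\mathbf w)\leqslant\gamma.\tag{2}$$
Its optimal value is $\hat k$. The optimum over $\{0,1\}^m$ is $k^*\geqslant\hat k$. We assume Slater's condition $\gamma>\gamma_0:=f(\mathbf 1)$, with an arbitrarily small margin.

Communication proceeds in synchronous rounds over a fixed connected undirected graph of diameter $D$. The sensors have distinct identifiers, know $m,n,\gamma,\varepsilon$, and compute locally in exact arithmetic.

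A *network sum* delivers $\mathbf M(\mathbf w)$ and $\|\mathbf w\|_1$ to every sensor when sensor $i$ knows $w_i$. It takes at most $2D$ rounds on a breadth-first spanning tree, which is built once [17]. In each round, every sensor sends each tree neighbor its own term plus the latest messages from its other tree neighbors. All sensors follow the same rule.

The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(m/\varepsilon)$, or of $\log(mt)$ in rates.

## III. Sensor Selection Without an Error Floor

### A. Centralized Optimization Problem

We first normalize (2) and then reduce it to a few penalized problems.

**Proposition 1.** *For solving* (2) *to a given relative accuracy, one may assume $\hat k\geqslant1/m$.*

*Proof:* Let $\kappa=\gamma_0/\gamma$ and let $\hat{\mathbf w}$ be optimal. Since $\hat{\mathbf w}\leqslant\hat k\mathbf 1$, we have $\gamma\geqslant\gamma_0/\hat k$. Since $\kappa\mathbf 1$ is feasible, $\kappa\leqslant\hat k\leqslant m\kappa$.

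If $\kappa<1/m$, solve (2) with threshold $m\gamma_0$ instead. That problem has optimum at least $1/m$, and $\hat{\mathbf w}/(m\kappa)$ is feasible for it. Multiplying its approximate solution by $m\kappa$ therefore gives a feasible point of (2) with the same relative accuracy. ■

Fix $0<\varepsilon\leqslant1/10$ and put $\bar k=(1+2\varepsilon)\hat k$. For $\lambda>0$, call $\mathbf w\in[0,1]^m$ *$\lambda$-good* if
$$(1-\varepsilon)\|\mathbf w\|_1+\lambda\big(f(\mathbf w)-\gamma\big)\leqslant\bar k.\tag{3}$$

**Proposition 2.** *From $\lambda$-good vectors for $O(\log(m/\varepsilon))$ adaptively chosen values of $\lambda$, one obtains a feasible $\mathbf w$ with $\|\mathbf w\|_1\leqslant(1+5\varepsilon)\hat k$.*

*Proof:* Consider the grid $\lambda_j=(1+\varepsilon)^j\varepsilon/(m(\gamma-\gamma_0))$, from $j=0$ up to the first value that is at least $m/(\varepsilon(\gamma-\gamma_0))$. Let $\mathbf w_j$ be the good vector returned for $\lambda_j$, and let $f_j=f(\mathbf w_j)$. Test the two ends first.

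If $f_0\leqslant\gamma$, return $\mathbf w_0$. Since $f_0\geqslant\gamma_0$, (3) gives $(1-\varepsilon)\|\mathbf w_0\|_1\leqslant\bar k+\varepsilon/m$.

If $f_j>\gamma$ at the last index, return $(1-\theta)\mathbf w_j+\theta\mathbf 1$ with $\theta=(f_j-\gamma)/(f_j-\gamma_0)$. This point is feasible by convexity. By (3), $\theta\leqslant\varepsilon\bar k/m$, so its cost is at most $\bar k/(1-\varepsilon)+\varepsilon\bar k$.

Otherwise, bisection finds $j$ with $f_j>\gamma\geqslant f_{j+1}$. Choose $\theta\in[0,1]$ with $\theta f_j+(1-\theta)f_{j+1}=\gamma$, and return the feasible point $\mathbf w=\theta\mathbf w_j+(1-\theta)\mathbf w_{j+1}$. Averaging the two instances of (3) gives
$$(1-\varepsilon)\|\mathbf w\|_1\leqslant\bar k+\varepsilon\theta\lambda_j(f_j-\gamma)\leqslant(1+\varepsilon)\bar k.$$

In every case the cost is at most $\frac{1+\varepsilon}{1-\varepsilon}\bar k\leqslant(1+5\varepsilon)\hat k$. ■

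The search uses only the values $f_j$, which all sensors will know. Each sensor forms its own entry of the final combination.

### B. Distributed Algorithm

Fix $\lambda$ and define
$$P(\mathbf w)=\|\mathbf w\|_1+\lambda f(\mathbf w),\quad g_i(\mathbf w)=\sqrt\lambda\,\|\mathbf M(\mathbf w)^{-1}\mathbf a_i\|_2,\quad \ell_i(\mathbf w)=\mathbf a_i^T\mathbf M(\mathbf w)^{-1}\mathbf a_i.$$
Then $\partial P/\partial w_i=1-g_i^2$. After one network sum, sensor $i$ can evaluate both $g_i$ and its leverage $\ell_i$. The update uses
$$h(g)=g^2-1-(g-1)_+^2=2(g-1)+(1-g)_+^2,\tag{4}$$
which equals $g^2-1$ for $g\leqslant1$ and grows linearly afterwards. The parameters are
$$J=\Big\lceil\log_2\frac{2m^2}{\varepsilon}\Big\rceil,\quad \Lambda=4J,\quad R=\Big\lceil\max\Big\{\frac{16}{\varepsilon},\,4\Big(\frac n\varepsilon\Big)^{1/3}\Big\}\Big\rceil,\quad T=100R\Lambda.$$
Thus $\Lambda\geqslant28$ and $R\geqslant160$. Let $\xi$ be the largest power of two not exceeding $\varepsilon/(2Rm^3T)$. "Rounding" means rounding each entry up to a multiple of $\xi$. Its only purpose is to keep messages short.

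---

**Algorithm 1** Leverage-scaled reweighting

**Initialization:** $\mathbf v=\mathbf 1$, $\delta=2m$.

Run $J$ *phases*, each with $\beta=\delta/(n\Lambda)$ and $\tau=\delta/(R\Lambda)$:

1. **Doubling:** Repeat $\Lambda$ times: compute $\mathbf M(\mathbf v)$, and set $v_i\leftarrow\min\{1,2v_i\}$ wherever $\beta\ell_i(\mathbf v)>1$.
2. **Step-sizes:** Set $\rho_i=R(\varepsilon+\beta\ell_i(\mathbf v))$ and $\mathbf y=\mathbf v$.
3. **Reweighting:** For $t=0,\dots,T-1$:
   - Put $\mathbf w^t=(\mathbf v+15\mathbf y)/16$. Compute $g_i=g_i(\mathbf w^t)$ and $\sigma_i=\beta\ell_i(\mathbf w^t)$.
   - Call sensor $i$ *wide* if $g_i>\rho_i/4$, and *narrow* otherwise. Put $u_i=1-y_i$ for wide sensors and $u_i=0$ for narrow ones.
   - Compute $S=\sum_iu_ig_i^2=\lambda\operatorname{tr}\big(\mathbf M(\mathbf w^t)^{-2}\mathbf M(\mathbf u)\big)$.
   - If $S\geqslant\tau$, take the *additive step* $\mathbf y\leftarrow\mathbf y+(\tau/S)\mathbf u$.
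   - If $S<\tau$, take the *multiplicative step*: each narrow sensor sets $y_i\leftarrow\min\{1,\ y_i\exp((h(g_i)+\sigma_i)/\rho_i)\}$.
   - Round $\mathbf y$.
4. **Averaging:** Put $\mathbf w^T=(\mathbf v+15\mathbf y)/16$ and compute its network sum. Replace $\mathbf v$ by the rounded average of those $\mathbf w^t$ at which a multiplicative step was taken, if there are any. Halve $\delta$.

**Output:** Among the iterates $\mathbf w^0,\dots,\mathbf w^T$ of all phases, the first that minimizes $P(\mathbf w)-\varepsilon\|\mathbf w\|_1$.

---

### C. Convergence Properties

**Proposition 3.** *For every $\lambda>0$, Algorithm 1 returns a $\lambda$-good vector after $O(R\Lambda^2)$ network sums.*

The proof is in Appendix A. Propositions 1–3 together give the main result.

**Theorem 1.** *In the model of Section II, let $\gamma>\gamma_0$ and $0<\varepsilon\leqslant1/10$. The sensors can deterministically compute $\mathbf w\in[0,1]^m$ with*
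$$f(\mathbf w)\leqslant\gamma,\qquad \hat k\leqslant\|\mathbf w\|_1\leqslant(1+5\varepsilon)\hat k,$$
*using*
$$O\Big(\big((n/\varepsilon)^{1/3}+1/\varepsilon\big)\log^3(m/\varepsilon)\Big)\tag{5}$$
*network sums. The implied constant is absolute.*

The following form can be compared directly with (1).

**Corollary 1.** *Run this method for $\varepsilon=1/10,1/20,1/40,\dots$, and let $\hat{\mathbf w}^t$ be the latest output after $t$ network sums. Once the first run has ended, $\hat{\mathbf w}^t$ is feasible and, for an absolute constant $C$,*
$$0\leqslant\frac{\|\hat{\mathbf w}^t\|_1-\hat k}{\hat k}\leqslant C\left(\frac{n\log^9(mt)}{t^3}+\frac{\log^3(mt)}{t}\right).$$

*Proof:* If the last completed run used $\varepsilon$, then $t\geqslant1/\varepsilon$. Summing (5) through the next run gives $t=O(((n/\varepsilon)^{1/3}+1/\varepsilon)\log^3(mt))$. Solve for $\varepsilon$. ■

For very small $\varepsilon$, a classical cutting-plane method can replace Algorithm 1, with primal recovery in the spirit of [18]. It needs much heavier local computation.

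**Proposition 4.** *A $\lambda$-good vector can also be computed with $O(n^2\Lambda)$ network sums. Hence* (5) *may be replaced by $O(n^2\log^2(m/\varepsilon))$.*

*Proof:* For $\mathbf Y\in\mathbb R^{n\times n}$, let
$$\mathcal L(\mathbf w,\mathbf Y)=2\sqrt\lambda\operatorname{tr}\mathbf Y+\sum_iw_i(1-\|\mathbf Y\mathbf a_i\|_2^2).$$
Then $\sup_{\mathbf Y}\mathcal L(\mathbf w,\mathbf Y)=P(\mathbf w)$ and $\mathcal L(\mathbf w,\mathbf Y)\geqslant\mathcal L(\mathbf 1,\mathbf Y)-m$. Given $\mathbf Y$, the sensors locally choose a Boolean minimizer $\mathbf w(\mathbf Y)$. One network sum reveals the whole function $\mathcal L(\mathbf w(\mathbf Y),\cdot)$.

Use the gradients of these functions in $N$ center-of-gravity steps on the ellipsoid $\mathcal E=\{\mathbf Y:\mathcal L(\mathbf 1,\mathbf Y)\geqslant P(\mathbf 1)-m\}$. Let $q$ be the minimum of $\mathcal L(\mathbf 1,\cdot)$ and the revealed functions. The cuts are supergradient cuts for $q$. Moreover, $q$ attains its global maximum in $\mathcal E$ and varies by at most $2m$ there.

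For a continuous concave function varying by at most $V$ on a convex body in $\mathbb R^d$, the best of $N$ such queries is within $V(1-1/e)^{N/d}$ of the maximum [19, Theorem 2.1]. At each query, $q\leqslant\min P$. Thus $N=O(n^2\Lambda)$ gives $\max q\leqslant\min P+\varepsilon/m$.

By the minimax theorem, $\max q$ is the least value of $P$ on the convex hull of $\mathbf 1$ and the vectors $\mathbf w(\mathbf Y)$. All sensors can compute the minimizing coefficients. The resulting point satisfies (3), since $\min P\leqslant\hat k+\lambda\gamma$. ■

## IV. A Lower Bound on the Number of Rounds

The next result permits arbitrary messages and unlimited local computation. Its benchmark is $k^*$, so it covers both (2) and the Boolean problem.

**Theorem 2.** *Let $n\geqslant2$, $D\geqslant3$, $B\geqslant1$ and $m\geqslant(nBD)^8$ be integers, and let $\mu\geqslant1$. There are a network with $m$ sensors and diameter $D$, and a threshold $\gamma$, with the following property.*

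*Suppose a possibly randomized algorithm sends $B$ bits per link, direction and round. Suppose also that, for all integer regressors with entries of magnitude at most $2n$ and $\gamma_0<\gamma$, it returns with probability at least $0.9$ a feasible $\mathbf w$ with $\|\mathbf w\|_1\leqslant\mu k^*$. Then its worst-case number of rounds is at least*
$$(D-2)\left(\Big(\frac{n-1}{24\mu\ln(40m)}\Big)^{1/3}-7\right).\tag{6}$$

The proof is in Appendix B.

## V. Complexity Analysis

A message in Algorithm 1 contains $n(n+1)/2+1$ numbers. Apart from adding incoming messages, a sensor performs $O(n^3)$ operations per network sum. Table I compares these costs with those reported in [1].

**TABLE I: Guarantees and per-iteration costs**

| | DiSparSenSe [1] | Theorem 1 and Corollary 1 |
|---|---|---|
| Cost error | $O(mnG^2/(\alpha t))$ plus a floor | $\hat k\cdot\tilde O(n/t^3+1/t)$ |
| MSE constraint | not guaranteed | satisfied |
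| Numbers per message | $O(n^3)$ | $O(n^2)$ |
| Local computation | $O(n^4)$ | $O(n^3)$ |

Every weight entering a network sum is a multiple of $\xi/16$, and $\log(1/\xi)=O(\Lambda)$ because $n\leqslant m$. For $b$-bit integer regressors, a message therefore has $O(n^2(b+\Lambda))$ bits.

On the instances of Theorem 2, taking $\varepsilon=1/10$ gives a $3/2$-approximation in $O(Dn^{1/3}\log^3m)$ rounds with $B=O(n^2\log m)$. For $m$ above a fixed polynomial in $n$ and $D$, this matches (6) up to powers of $\log m$.

## VI. Conclusions

With uncorrelated noise on a static network, SparSenSe can be solved with exact feasibility in a number of iterations that depends only on $n$, $\varepsilon$ and $\log m$. At constant accuracy, the dependence of the round count on the dimension and the diameter is optimal up to logarithms for large networks.

We do not claim that the dependence on $\varepsilon$ is optimal. The output is fractional, and rounding it to a Boolean selection is not treated here. Correlated noise, time-varying networks and numerical evaluation are left for future work.

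## APPENDIX A
## CONVERGENCE ANALYSIS OF ALGORITHM 1

### A. Preliminary Inequalities

Within a phase, write $F(\mathbf w)=P(\mathbf w)-\beta\ln\det\mathbf M(\mathbf w)$. We use throughout that $\sum_iw_i\ell_i(\mathbf w)=n$.

**Lemma 1.** *Let $\mathbf w,\mathbf w'\geqslant\mathbf 0$ have nonsingular matrices $\mathbf M$ and $\mathbf M'$, and evaluate $g_i,\ell_i$ at $\mathbf w$.*

(a) *$\lambda f(\mathbf w')\leqslant\sum_iw_i\,g_i\,g_i(\mathbf w')$, with equality if $\mathbf w'=\mathbf w$.*

(b) *If both vectors are positive, then*
$$F(\mathbf w)-F(\mathbf w')\geqslant\sum_i(w_i'-w_i)\Big((g_i^2+\beta\ell_i)\frac{w_i}{w_i'}-1\Big).$$

(c) *If $\mathbf u\geqslant\mathbf 0$ and $\sum_iu_i\ell_i\leqslant1$, then $\lambda f(\mathbf w+\mathbf u)\leqslant\lambda f(\mathbf w)-\frac12\sum_iu_ig_i^2$.*

*Proof:* For (a), apply the Cauchy–Schwarz inequality to each term of
$$\operatorname{tr}\mathbf M'^{-1}=\sum_iw_i(\mathbf M^{-1}\mathbf a_i)^T(\mathbf M'^{-1}\mathbf a_i).$$

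For (b), applying Cauchy–Schwarz to the sum in (a) gives $\lambda f(\mathbf w')\leqslant\sum_iw_i^2g_i^2/w_i'$. By the Cauchy–Binet formula, $\ln\det\mathbf M$ is a log-sum-exp function of the variables $\ln w_i$, and hence convex in them. Therefore
$$\ln\frac{\det\mathbf M'}{\det\mathbf M}\geqslant\sum_iw_i\ell_i\ln\frac{w_i'}{w_i}\geqslant\sum_iw_i\ell_i\Big(1-\frac{w_i}{w_i'}\Big).$$
These two estimates give (b).

For (c), the matrix $\mathbf X=\mathbf M^{-1/2}\mathbf M(\mathbf u)\mathbf M^{-1/2}\succeq0$ has trace at most one. Hence $(\mathbf I+\mathbf X)^{-1}\preceq\mathbf I-\mathbf X/2$. Multiply on both sides by $\mathbf M^{-1/2}$ and take traces. ■

**Lemma 2.** *In every phase, $\mathbf v\geqslant2^{-\Lambda}\mathbf 1$, and doubling increases $\|\mathbf v\|_1$ by at most $\delta$. After doubling:*

(a) *$\beta\ell_i(\mathbf v)\leqslant1$ if $v_i<1$, and $\beta\ell_i(\mathbf v)\leqslant m$ for all $i$.*

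(b) *$\rho_i\geqslant16$ and $\sigma_i\leqslant\rho_i/2$ at every step.*

(c) *Every wide sensor satisfies $g_i^2\geqslant\max\{\rho_i,\ \tau\ell_i(\mathbf w^t)\}$.*

*Proof:* Since $\mathbf w^t\geqslant\mathbf v/16$, a phase reduces an entry of $\mathbf v$ by a factor of at most 16. Thus $v_i\geqslant16^{-J}=2^{-\Lambda}$. One doubling pass adds at most $\sum_iv_i\beta\ell_i(\mathbf v)=\delta/\Lambda$.

A sensor that ends with $v_i<1$ skipped some pass. At that pass $\beta\ell_i\leqslant1$, and leverages only decrease as weights grow. If $v_i=1$, then $\ell_i(\mathbf v)\leqslant1$, while $\beta\leqslant m$. This proves (a).

Part (b) follows from $R\varepsilon\geqslant16$, $R\geqslant32$ and $\ell_i(\mathbf w^t)\leqslant16\ell_i(\mathbf v)$.

For (c), we have $g_i^2>\rho_i^2/16\geqslant\rho_i$. Also, since $\beta=R\tau/n$,
$$\frac{\rho_i^2}{16}\geqslant\frac{R^2\varepsilon\beta\ell_i(\mathbf v)}4\geqslant\frac{R^3\varepsilon}{64n}\,\tau\ell_i(\mathbf w^t)\geqslant\tau\ell_i(\mathbf w^t).\qquad■$$

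### B. The Potential

Let $\mathbf z$ minimize $P(\mathbf w)+\varepsilon\|\mathbf w\|_1$ over $[0,1]^m$. This point is used only in the analysis. Put
$$\Gamma(\mathbf w)=P(\mathbf w)-P(\mathbf z)-\varepsilon\|\mathbf z\|_1,\qquad c_0=\sqrt{1+\varepsilon},\qquad c_i=\max\{c_0,g_i(\mathbf z)\}.$$
The optimality conditions give
$$z_i>0\ \Rightarrow\ c_i=g_i(\mathbf z),\qquad\quad z_i<1\ \Rightarrow\ c_i=c_0.\tag{7}$$
In the gradient inequality at $\mathbf z$, every term $(c_0^2-g_i(\mathbf z)^2)(w_i-z_i)$ is nonnegative. Keeping those with $c_i>c_0$, and using $c_i+c_0\geqslant2$, yields
$$2\sum_i(c_i-c_0)(1-w_i)\leqslant\Gamma(\mathbf w)+\varepsilon\|\mathbf w\|_1\qquad(\mathbf w\in[0,1]^m).\tag{8}$$

Let $K(z,y)=z\ln(z/y)-z+y\geqslant0$, with $0\ln0=0$. For the current phase, define
$$\Phi(\mathbf y)=\sum_i\rho_ic_iK(z_i,y_i),\qquad\Psi(\mathbf w)=\Gamma(\mathbf w)+\beta\sum_iz_i\ell_i(\mathbf w).$$
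The function $\Psi$ is convex. Raising weights increases $\Psi$ and $F$ by at most the added mass. By (7),
$$\partial\Phi/\partial y_i=\rho_ic_i(1-z_i/y_i)\leqslant c_0\rho_i\qquad(0<y_i\leqslant1).\tag{9}$$

At a given step, set
$$\psi_i=z_i(2c_ig_i-c_i^2-1)-y_i(g_i^2-1).$$

**Lemma 3.** *Consider a narrow sensor in a multiplicative step and drop its index. Let $y'$ be its new value before rounding, and put $\Delta=y'-y$ and $E=(g^2+\sigma-1)\Delta$. Then $E\geqslant0$ and*
$$\psi+c_0\sigma(z-y)\leqslant\rho c\,[K(z,y)-K(z,y')]+4E+\varepsilon^2y/4.\tag{10}$$

*Proof:* Write $h=h(g)$ and $s=h+\sigma$. By Lemma 2(b), $-1\leqslant s\leqslant\rho$, so $-y/16\leqslant\Delta\leqslant2y$. We have $s\Delta\geqslant0$, and $s>0$ when $g>1$. By (4),
$$E=s\Delta+(g-1)_+^2\Delta\tag{11}$$
is thus a sum of two nonnegative terms.

Next,
$$K(z,y)-K(z,y')=K(y',y)+(z-y')\ln(y'/y)\geqslant(z-y')s/\rho.$$
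Indeed, either $\ln(y'/y)=s/\rho$, or $y'=1\geqslant z$ and $\ln(y'/y)\leqslant s/\rho$. By (7), $c\sigma(z-y')\geqslant c_0\sigma(z-y')$. Multiplying the display by $\rho c$ and rearranging gives
$$\psi+c_0\sigma(z-y)\leqslant\rho c\,[K(z,y)-K(z,y')]+c_0s\Delta+\Theta,$$
where, by expansion,
$$\begin{aligned}\Theta&=\psi-ch\,(z-y)+(c-c_0)h\Delta\\&=-(z-y)\big[c(1-g)_+^2+(c-1)^2\big]-y(c-g)^2+(c-c_0)h\Delta.\end{aligned}$$
In view of (11), it suffices to show $\Theta\leqslant4(g-1)_+^2\Delta+\varepsilon^2y/4$. There are three cases.

- If $z<1$, then $c=c_0$. Since $c(1-g)_+^2\leqslant(c-g)^2$, we get $\Theta\leqslant y(c_0-1)^2\leqslant\varepsilon^2y/4$.
- If $z=1$ and $g<1$, then $h\Delta\leqslant(1-g)y$. Hence $\Theta\leqslant-y(c-g)^2+y(c-1)(1-g)\leqslant0$.
- If $z=1$ and $g\geqslant1$, then $h=2(g-1)$ and $\Delta\geqslant0$. Using $c-c_0\leqslant(c-g)+(g-1)$,
$$\Theta\leqslant-y(c-g)^2+2(c-g)(g-1)\Delta+2(g-1)^2\Delta\leqslant(g-1)^2\Big(\frac{\Delta^2}{y}+2\Delta\Big)\leqslant4(g-1)^2\Delta.\qquad■$$

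### C. Proof of Proposition 3

Each of the $J$ phases uses $O(\Lambda+T)$ network sums, which gives the stated count.

Since $P(\mathbf z)+\varepsilon\|\mathbf z\|_1\leqslant(1+\varepsilon)\hat k+\lambda\gamma$ and $\hat k\geqslant1/m$, any iterate with $\Gamma(\mathbf w)\leqslant\varepsilon\|\mathbf w\|_1+\varepsilon/m$ is $\lambda$-good. The output is then $\lambda$-good as well. Suppose, for a contradiction, that
$$\Gamma(\mathbf w)>\varepsilon\|\mathbf w\|_1+\varepsilon/m\quad\text{for every iterate }\mathbf w.\tag{12}$$

We show by induction that $\Psi(\mathbf v)\leqslant\delta$ at the start of each phase. Initially, $\Gamma(\mathbf 1)\leqslant m$ and $\beta\sum_iz_i\ell_i(\mathbf 1)\leqslant\beta n\leqslant m$, as required.

Consider a phase that starts with this bound. From now on, $\mathbf v$ denotes the vector after doubling, which is the iterate $\mathbf w^0$. Lemma 2 and (12) give
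$$\varepsilon\|\mathbf v\|_1<\Gamma(\mathbf v)\leqslant\Psi(\mathbf v)\leqslant2\delta.\tag{13}$$

Write $\Phi^t$ for the potential at step $t$, and $d_t=F(\mathbf w^t)-F(\mathbf w^{t+1})$. Since $\Gamma(\mathbf w^T)>0$ and $\mathbf M(\mathbf w^T)\preceq2^\Lambda\mathbf M(\mathbf v)$,
$$\sum_td_t\leqslant\Gamma(\mathbf v)+\beta n\Lambda\leqslant3\delta.\tag{14}$$
Every phase has $\delta>\varepsilon/m$. By (9) and Lemma 2(a), one rounding therefore raises each of $F$, $\Phi$ and $\Psi$ by at most
$$2Rm^2\xi\leqslant\delta/T=\tau/100.\tag{15}$$

*1) Initial potential.* We have $K(z_i,v_i)\leqslant\Lambda z_i+v_i$. If $c_i>c_0$, then $z_i=1$ and
$$K(1,v_i)\leqslant(1-v_i)\ln(1/v_i)\leqslant\Lambda(1-v_i).$$
Also, $\rho_i\leqslant2R$ whenever $v_i<1$. Splitting $c_i=c_0+(c_i-c_0)$ and using (8) and (13),
$$\begin{aligned}\Phi^0&\leqslant c_0R\Big[\Lambda\varepsilon\|\mathbf z\|_1+\varepsilon\|\mathbf v\|_1+\Lambda\beta\sum_iz_i\ell_i(\mathbf v)+\beta n\Big]+2R\Lambda\sum_i(c_i-c_0)(1-v_i)\\&\leqslant c_0R\big[\Lambda\varepsilon\|\mathbf z\|_1+2\Lambda\delta+\delta\big]+4R\Lambda\delta\\&\leqslant R\Lambda\big(2\varepsilon\|\mathbf z\|_1+7\delta\big).\end{aligned}\tag{16}$$

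*2) Additive steps.* Before rounding, $\mathbf w^t$ increases by $\frac{15}{16}(\tau/S)\mathbf u$. Lemma 2(c) gives
$$\frac\tau S\sum_iu_i\ell_i(\mathbf w^t)\leqslant1,\qquad\frac\tau S\sum_i\rho_iu_i\leqslant\tau,\qquad\frac\tau S\|\mathbf u\|_1\leqslant\frac\tau{16}.$$
The determinant does not decrease. By Lemma 1(c), $F$ therefore drops by at least $\frac{15}{16}(\tau/2-\tau/16)$. By (9), $\Phi$ rises by at most $c_0\tau$. Including the rounding error (15),
$$d_t\geqslant\tau/4,\qquad\Phi^t-\Phi^{t+1}+16d_t\geqslant0.\tag{17}$$

*3) Descent in multiplicative steps.* For a narrow sensor, put $A=g^2+\sigma-1$ and $s=h(g)+\sigma$. Before rounding, the ratio $r=w'/w$ lies between $1$ and $e^{s/\rho}$.

If $s\geqslant0$, then $s\leqslant A$ and $r\leqslant\min\{3,1+A/8\}$. Hence $(1+A)/r-1\geqslant7A/24$.

If $s<0$, then $s=A$ and $1+A/16\leqslant r\leqslant1$. Hence $(1+A)/r-1\leqslant15A/16$.

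Since $w'-w=15\Delta/16$, Lemma 1(b) and (15) yield
$$d_t\geqslant\frac14\sum_{i\text{ narrow}}E_i-\frac\delta T.\tag{18}$$
By (14), (17) and (18), there are at most $16\delta/\tau=16R\Lambda$ additive steps. At least $84R\Lambda$ steps are therefore multiplicative.

*4) The gap in a multiplicative step.* Let $\mathbf w=\mathbf w^t$. Applying Lemma 1(a) with base points $\mathbf v$ and $\mathbf z$ gives
$$2\lambda f(\mathbf w)\leqslant\lambda f(\mathbf v)+\sum_iv_ig_i^2,\qquad2\lambda f(\mathbf w)\leqslant2\sum_iz_ic_ig_i.$$
Combine these with weights $1/16$ and $15/16$, and subtract $\lambda f(\mathbf w)=\sum_iw_ig_i^2$. Since $P(\mathbf z)=\sum_iz_i(1+c_i^2)$, we obtain
$$P(\mathbf w)-P(\mathbf z)\leqslant\frac1{16}\big(P(\mathbf v)-P(\mathbf z)\big)+\frac{15}{16}\sum_i\psi_i.$$
As $\Gamma(\mathbf w)>0$, this implies
$$\sum_i\psi_i\geqslant\Gamma(\mathbf w)+\varepsilon\|\mathbf z\|_1-\Gamma(\mathbf v)/15.$$
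Moreover, $\mathbf y\leqslant\frac{16}{15}\mathbf w$ gives $c_0\sum_i\sigma_iy_i\leqslant2\beta n$. Therefore
$$\sum_i\big[\psi_i+c_0\sigma_i(z_i-y_i)\big]\geqslant\Psi(\mathbf w)+\varepsilon\|\mathbf z\|_1-\frac{2\delta}{15}-\frac{2\delta}{\Lambda}.\tag{19}$$

We now bound the left side from above. For a wide sensor,
$$\psi_i=(z_i-y_i)(g_i^2-1)-z_i(g_i-c_i)^2\leqslant u_ig_i^2,$$
and $c_0\sigma_i\leqslant\rho_i\leqslant g_i^2$. The wide sensors thus contribute at most $2S<2\tau$. By (10), (15) and (18), the narrow sensors contribute at most
$$\Phi^t-\Phi^{t+1}+16d_t+17\delta/T+\varepsilon^2\|\mathbf y\|_1/4.$$
Here $17\delta/T\leqslant\tau$, and (12) bounds the last term by $\Psi(\mathbf w)/10$. Since $2\delta/15+2\delta/\Lambda+3\tau\leqslant\delta/4$, comparison with (19) gives
$$0.9\,\Psi(\mathbf w^t)+\varepsilon\|\mathbf z\|_1-\delta/4\leqslant\Phi^t-\Phi^{t+1}+16d_t.\tag{20}$$

*5) Summation.* Add (20) over the multiplicative steps and the second inequality of (17) over the additive steps. By (14), (16) and $\Phi\geqslant0$,
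$$\sum_{t\text{ multiplicative}}\Big(0.9\,\Psi(\mathbf w^t)+\varepsilon\|\mathbf z\|_1-\frac\delta4\Big)\leqslant\Phi^0+48\delta\leqslant R\Lambda\big(2\varepsilon\|\mathbf z\|_1+8\delta\big).$$
The sum has at least $84R\Lambda$ terms, so the average of $\Psi(\mathbf w^t)$ over these steps is at most $0.4\delta$. By convexity and (15), the next $\mathbf v$ has $\Psi(\mathbf v)\leqslant\delta/2$. Halving $\beta$ only decreases $\Psi$, which completes the induction.

In the last phase, $\delta/2\leqslant\varepsilon/m$. Some iterate of that phase then has $\Gamma\leqslant\Psi\leqslant0.4\delta<\varepsilon/m$, contradicting (12). ■

## APPENDIX B
## PROOF OF THE LOWER BOUND

### A. Pointer Chasing

Let $N$ be even, and let $F_1,\dots,F_k:\mathbb Z_N\to\mathbb Z_N$ be independent uniformly random functions. Alice holds those with odd index and Bob those with even index. Define
$$p_{-1}=p_0=0,\qquad p_j=p_{j-2}+F_j(p_{j-1}).$$
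The following lemma is a variant of the argument in [14].

**Lemma 4.** *Suppose the players alternately send $k$ deterministic messages $\Pi_1,\dots,\Pi_k$ of $C$ bits each, starting with Bob. Any function of these messages equals the parity of $p_k$ with probability at most*
$$\frac12+k\sqrt{\frac{k(C+\ln N)}{2N}}.$$

*Proof:* Let $\mathcal H_j=(\Pi_1,\dots,\Pi_j,p_1,\dots,p_{j-1})$. Fixing $\mathcal H_j$ restricts the two inputs to a product set, so they remain independent. Let $e_j$ be the expected total variation distance from uniform of the law of $p_j$ given $\mathcal H_j$. Then $e_1=0$.

Given $\mathcal H_j$, both $p_j$ and $\Pi_{j+1}$ are determined by the holder of $F_j$. They are therefore independent of $F_{j+1}$. Let $\eta(x,\mathcal H_j)\in[0,1]$ be the distance from uniform of the law of $F_{j+1}(x)$ given $\mathcal H_j$. It follows that
$$e_{j+1}=\mathbb E\,\eta(p_j,\mathcal H_j)\leqslant e_j+\frac1N\sum_x\mathbb E\,\eta(x,\mathcal H_j).$$
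The values of $F_{j+1}$ are independent, so, in nats,
$$\sum_xI(F_{j+1}(x);\mathcal H_j)\leqslant I(F_{j+1};\mathcal H_j)\leqslant k(C+\ln N).$$
Pinsker's and Jensen's inequalities now give $e_{j+1}\leqslant e_j+\sqrt{k(C+\ln N)/(2N)}$. The success probability is at most $1/2+e_k$. ■

### B. Proof of Theorem 2

Let $\chi$ be the cube root in (6). Put
$$k=\lfloor\chi\rfloor-3,\qquad L=D-2,\qquad X=nBD,\qquad N=4X^2,\qquad\gamma=(k+3)/n.$$
Suppose an algorithm uses fewer rounds than (6). Then $k\geqslant4$, the algorithm stops within $(k-3)L$ rounds, and $50k^3\leqslant n$.

*1) The instance.* The network consists of two stars whose centers are joined by a path of $L$ edges. Each star has at least $(m-D)/2$ leaves. Alice controls one star and Bob the other.

Consider the states $\nu=(j,a,b)\in\{0,\dots,k\}\times\mathbb Z_N^2$. The successor of $(j-1,a,b)$ is $(j,b,a+F_j(b))$. This is a bijection between consecutive layers. Call the states $\nu_j=(j,p_{j-1},p_j)$ the *chain*.

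Give each state an independent public vector $\mathbf s_\nu$, uniform on $\{\pm1\}^{n-1}$. Use the following regressors in $\mathbb R\times\mathbb R^{n-1}$:

- $n$ copies of the *source* $(1,n\mathbf s_{\nu_0})$;
- $n$ copies of the *link* $(0,n(\mathbf s_{\nu'}-\mathbf s_\nu))$, for each state $\nu$ with successor $\nu'$;
- $n$ copies of the *exit* $(0,n\mathbf s_\nu)$, for each $\nu=(k,a,b)$ with $b$ even;
- $n^2$ copies of each *anchor* $(0,n\mathbf e_l)$, $1\leqslant l\leqslant n-1$.

Place the links determined by $F_j$ at fixed leaves of the player holding $F_j$. Place the other listed regressors at Alice's leaves. There is room, because their total number is at most $n(k+2)N^2+n^3\leqslant17X^6\leqslant(m-D)/2$. All remaining sensors have zero regressors.

We use the Gauss–Markov inequality: if $\mathbf e=\sum_ix_i\mathbf a_i$ over a spanning set of selected sensors, then $\mathbf e^T\mathbf M^{-1}\mathbf e\leqslant\sum_ix_i^2$. Using all copies of the source and anchors gives
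$$\gamma_0\leqslant\frac1n+\frac{n-1}{n^2}+\frac{n-1}{n^4}<\gamma.$$
Every instance is thus strictly feasible.

*2) Even $p_k$.* The source, plus the $k$ chain links, minus the exit at $\nu_k$, equals $(1,\mathbf 0)$. Select all copies of these regressors and one copy of each anchor. The MSE is at most $(k+2)/n+(n-1)/n^2<\gamma$. Hence $k^*\leqslant n(k+3)$.

*3) Odd $p_k$.* Put $H=\sqrt{3\mu}\,(k+3)$ and
$$\mathbf q=\Big(H,\ -\frac{H}{n(n-1)}\sum_{j=0}^k\mathbf s_{\nu_j}\Big).$$
There are at most $m$ states, and $n-1\geqslant8H^2(k+1)\ln(40m)$. By Hoeffding's inequality and a union bound, the following holds with probability at least $0.95$. The number $\mathbf q^T(0,n\mathbf s_\nu)$ is within $1/2$ of $-H$ for every chain state, and within $1/2$ of zero for every other state.

By bijectivity, each link has both endpoints on the chain or neither. No exit lies on the chain, and each anchor has $|\mathbf q^T\mathbf a_i|\leqslant H(k+1)/(n-1)\leqslant1$. On the event above, $|\mathbf q^T\mathbf a_i|\leqslant1$ therefore holds for all $i$. For any feasible $\mathbf w$, Cauchy–Schwarz gives
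$$H^2\leqslant\big(\mathbf q^T\mathbf M(\mathbf w)\mathbf q\big)\,[\mathbf M(\mathbf w)^{-1}]_{11}\leqslant\gamma\sum_{i:\mathbf a_i\neq\mathbf 0}w_i.$$
The two stars together thus carry weight at least $3\mu n(k+3)$.

Declare $p_k$ odd exactly when one of the stars carries weight above $\mu n(k+3)$. For every $F_1,\dots,F_k$, this rule is correct with probability at least $0.85$. By averaging, we can fix the public vectors and the algorithm's coins so that it remains correct with probability at least $0.85$ over random $F_j$.

*4) Simulation.* What one center sends into the path through round $jL$ depends on the other center's transmissions only through round $(j-1)L$. The interior sensors hold public data, so either player can simulate them.

Starting with Bob, let $\Pi_j$, for $j\leqslant k-2$, contain the sender's transmissions into the path through round $jL$ that have not yet been reported. This takes at most $C=2BD$ bits. After $\Pi_{k-2}$, each player can compute the outputs in their own star. Two further messages announce the results of the weight tests.

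Finally, $50k^3(C+\ln N)\leqslant n(2BD+\ln N)\leqslant N$. Lemma 4 then bounds the success probability by $0.6$, a contradiction. ■
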